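# Sharp Recovery Thresholds of Tensor PCA from the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Feldman determined when tensor unfolding recovers a rank-one signal in Gaussian noise, and how accurately, for tensors of every shape. Their proof imports spiked matrix limit theorems in three regimes of aspect ratio. We give one short proof of the full theorem that uses no limit theorem of random matrix theory. After the unfolded matrix is rotated to bidiagonal form, the triangle inequality bounds its action on a vector by a concave function of that vector's squared overlap with the signal. Geometric sequences nearly attain the bound, so the limiting overlap is the maximizer of this function. The same estimate gives the threshold of partial tracing at order three. At higher orders, we show that the published formula for partial tracing fails, and that it holds once the matrix is centered.

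## 1 Introduction

A common way to find low-rank structure in a multi-way array is to turn the array into a matrix and compute a singular vector. The standard test of such methods is the *spiked tensor model* of Montanari and Richard [13],

$$X=\lambda\, v_1\otimes\cdots\otimes v_k+Z\in\mathbb R^{n_1\times\cdots\times n_k}.\tag{1}$$

Here $k\ge2$ is fixed, $\lambda\ge0$, the $v_j$ are unit vectors, and $Z$ has independent $\mathcal N(0,1)$ entries.

The main theorem of Donoho and Feldman [5, Theorem 2.1] gives the recovery threshold and limiting accuracy of every unfolding of $X$. An unfolding is itself a spiked matrix, so the difficulty of that theorem lies in the matrix results it quotes from [1, 2, 7]. This paper replaces those results by a direct argument.

### 1.1 Contributions

We prove the unfolding theorem in full: for all shapes and unfoldings, with almost sure limits, and with thresholds that are both necessary and sufficient. The only probabilistic estimate we quote is concentration of the length of a Gaussian vector. One argument covers tall, proportional and wide unfoldings, with the signal below, at or above the threshold. It also gives an explicit error bound, uniform in the signal strength and the number of rows.

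We then deduce the partial tracing theorem [5, Theorem 3.1] for $k=3$, the case whose proof is written out there. For $k\ge4$ we disprove its overlap formula and prove a corrected version. We do not revisit the exact recovery results of [5, Section 4].

### 1.2 Assumptions and Notation

We order the axes so that $n_1\le\cdots\le n_k$ and let $n_1\to\infty$. The other dimensions, $\lambda$ and the $v_j$ are arbitrary deterministic functions of $n_1$. As in [5], a unit vector $\hat v$ *partially recovers* $v$ if $\liminf|\langle v,\hat v\rangle|>0$ almost surely. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Overlap formulas are read as zero when the signal strength is zero.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$, let $\mu\in\mathbb R^d$, and let $s>0$. Then

$$\mathbf P\Big(\Big|\,\|\mu+g\|-\sqrt{\|\mu\|^2+d}\,\Big|>1+s\Big)\le2e^{-s^2/2}.\tag{2}$$

Indeed, a 1-Lipschitz function of $g$ deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$, and has variance at most one [4, Theorems 5.6 and 3.20]. The variance bound places the mean of $\|\mu+g\|$ within one of its root mean square.

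### 1.3 Spiked Matrix Model

Consider

$$Y=\lambda uv^\top+G\in\mathbb R^{m\times n},\tag{3}$$

where $u,v$ are unit vectors and $G$ has independent $\mathcal N(0,1)$ entries. Define

$$F(t)=\sqrt{m+\lambda^2t}+\sqrt{n(1-t)}\quad(0\le t\le1),\qquad\theta=\frac{(\lambda^4-mn)_+}{\lambda^4+\lambda^2n}.\tag{4}$$

The number $\theta$ is the known approximation to the squared overlap of $v$ with the first right singular vector of $Y$. Benaych-Georges and Nadakuditi [2] treat proportional dimensions. Ben Arous, Huang and Huang [1] and Feldman [7] treat diverging aspect ratios. These proofs require the limiting spectrum of the noise, the location of its edge, and estimates for bilinear forms of its resolvent. They then solve an equation for the outlying singular value, and argue separately when there is no outlier. Later work on low multilinear rank [12] and symmetric noise [16] also uses resolvents. Such methods reach further than ours: for example, [1] allows non-Gaussian noise and gives smaller errors away from the threshold.

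For model (3), all of these steps can be bypassed, because $\theta$ is the maximizer of $F$.

**Lemma 1.1.** *Let $m\ge1$, $n\ge2$ and $\lambda\ge0$. With probability at least $1-4n\exp(-n^{1/3}/2)$,*

$$\|Yx\|\le F(\langle v,x\rangle^2)+4n^{1/6}\ \text{ for all unit }x,\qquad\|Y\|\ge F(\theta)-9n^{1/6}.\tag{5}$$

*On this event, for every $\eta\ge0$, every unit vector $x$ with $\|Yx\|\ge\|Y\|-\eta$ satisfies*

$$\big(\langle v,x\rangle^2-\theta\big)^2\le104\,n^{-1/3}+8\eta\,n^{-1/2}.\tag{6}$$

The proof borrows several ideas. Bidiagonalization is due to Golub and Kahan [8], and such reductions of Gaussian matrices were developed by Trotter [17], Silverstein [15], and Dumitriu and Edelman [6]. Closest in method are Bloemendal and Virág [3]. They use the fact that a covariance spike changes only the corner entry of the bidiagonal form, and combine it with a variational analysis to find critical and subcritical edge fluctuations at all aspect ratios. Maximizing at fixed overlap is familiar from Gaussian comparison arguments for spiked models; see [13, 14]. Geometric sequences are the classical bound states of a Jacobi matrix perturbed at its boundary.

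What we add is the observation that, in bidiagonal form, the two halves of (5) are the triangle inequality and its equality case.

## 2 Tensor Unfolding

For nonempty $S\subseteq[k]$, put $N(S)=\prod_{j\in S}n_j$, $N_1=N([k])$ and $v_S=\otimes_{j\in S}v_j$. The unfolding $\mathrm{Mat}_S(X)$ arranges the entries of $X$ in a matrix, with columns indexed by the axes in $S$ and rows by the remaining axes. Thus

$$\mathrm{Mat}_S(X)=\lambda\,v_{[k]\setminus S}\,v_S^\top+\mathrm{Mat}_S(Z)\tag{7}$$

has the form (3), with $n=N(S)$ and $mn=N_1$. Its aspect ratio is $\gamma_S=N(S)^2/N_1$.

For tensors with equal axes, Montanari and Richard [13] conjectured that unfolding succeeds at the scale $n_1^{k/4}$. Hopkins, Shi and Steurer [10] proved this for $k=3$, and [1] found the sharp transition for all $k$. Parts (i)–(iii) below are the theorem of Donoho and Feldman for arbitrary shapes. We obtain them from a single formula.

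**Theorem 2.1.** *Let $w$ be the first right singular vector of $\mathrm{Mat}_S(X)$. Almost surely, for all large $n_1$,*

$$\big|\langle v_S,w\rangle^2-\theta_S\big|\le11\,N(S)^{-1/6},\qquad\theta_S=\Big(1-\frac{N_1}{\lambda^4}\Big)_+\cdot\frac{\lambda^2}{\lambda^2+N(S)}.\tag{8}$$

*Hence $w$ partially recovers $v_S$ if and only if*

$$\liminf\lambda/N_1^{1/4}>1\qquad\text{and}\qquad\liminf\lambda/\sqrt{N(S)}>0.\tag{9}$$

*When $\gamma_S$ is bounded, the first condition alone is necessary and sufficient. When $\gamma_S\to\infty$, the second alone is. For fixed $\tau\ge0$, the almost sure limits are as follows.*

*(i) If $\gamma_S\to0$ and $\lambda/N_1^{1/4}\to\tau$, then $\langle v_S,w\rangle^2\to(1-\tau^{-4})_+$.*

*(ii) If $\gamma_S\to\gamma\in(0,\infty)$ and $\lambda/N_1^{1/4}\to\tau$, then $\langle v_S,w\rangle^2\to\dfrac{(\tau^4-1)_+}{\tau^4+\sqrt\gamma\,\tau^2}$.*

*(iii) If $\gamma_S\to\infty$ and $\lambda/\sqrt{N(S)}\to\tau$, then $\langle v_S,w\rangle^2\to\dfrac{\tau^2}{1+\tau^2}$.*

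In the notation of [5], these limits are $\overleftarrow c^{\,2}(\tau)$, $c^2(\tau\gamma^{1/4},\gamma)$ and $\overrightarrow c^{\,2}(\tau)$. Proofs appear in the appendix.

To estimate an individual factor, one unfolds along its axis. Since $n_j^2\le N_1$ for $j<k$, the theorem has the following immediate consequence.

**Corollary 2.1.1.** *For $j<k$, the first right singular vector of $\mathrm{Mat}_{\{j\}}(X)$ partially recovers $v_j$ if and only if $\liminf\lambda/N_1^{1/4}>1$. The same holds for $j=k$ when $n_k^2/N_1$ is bounded. When $n_k^2/N_1\to\infty$, the criterion for $v_k$ is $\liminf\lambda/\sqrt{n_k}>0$.*

## 3 Partial Tracing

Now let $k\ge3$, $n_1=\cdots=n_k=n$ and $v_1=\cdots=v_k=v$. For $i\in[n]^{k-2}$, let $X_i$ be the $n\times n$ slice obtained by fixing the first $k-2$ indices. The partial trace matrix and its centered version are

$$\mathrm{Tr}_k(X)=\sum_i\mathrm{tr}(X_i)X_i,\qquad\mathrm{Tr}_k^\circ(X)=\mathrm{Tr}_k(X)-\frac{\mathrm{tr}(\mathrm{Tr}_k(X))}{n}\,I.\tag{10}$$

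Hopkins, Schramm, Shi and Steurer [9] introduced the first matrix for $k=3$, as a fast alternative to maximum likelihood, which is NP-hard in the worst case [11]. Donoho and Feldman [5] showed that it matches unfolding in accuracy, and stated the same conclusion for every $k$. Because (6) applies to approximate maximizers, the reduction to Lemma 1.1 needs no spectral gap or eigenvector perturbation theorem.

**Theorem 3.1.** *Let $\hat v$ be the first right singular vector of $\mathrm{Tr}_k(X)$ with $k=3$, or of $\mathrm{Tr}_k^\circ(X)$ with any $k\ge3$. Then*

$$\langle v,\hat v\rangle^2-(1-n^k/\lambda^4)_+\xrightarrow{a.s.}0.\tag{11}$$

*In particular, $\hat v$ partially recovers $v$ if and only if $\liminf\lambda/n^{k/4}>1$. If $\lambda/n^{k/4}\to\tau$, the squared overlap tends almost surely to $(1-\tau^{-4})_+$.*

Centering matters because $\mathrm{Tr}_k(Z)$ has mean $n^{k-2}I$, while its fluctuations have norm of order $n^{k/2}$. The mean is negligible only for $k=3$, and adding a multiple of $I$ to a nonsymmetric matrix can change its singular vectors.

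**Proposition 3.2.** *Let $k\ge4$ and $\lambda=4n^{k/4}$. The first right singular vector $\hat v$ of the uncentered matrix $\mathrm{Tr}_k(X)$ satisfies, almost surely,*

$$\liminf\,\langle v,\hat v\rangle^2\ge\frac{256}{257}>1-4^{-4}.$$

*Thus formula (16) of [5] fails at every order $k\ge4$.*

## Appendix

*Proof of Lemma 1.1.*

**Reduction to two diagonals.** By rotational invariance, take $v=e_1$. Columns $2,\ldots,n$ of $Y$ are then standard Gaussian and independent of the first column.

Multiply on the left by an orthogonal matrix, depending only on the first column, that maps this column to a nonnegative multiple of $e_1$. The other columns remain standard Gaussian. Next, multiply on the right by an orthogonal matrix, acting on coordinates $2,\ldots,n$ and depending only on the first row, that turns the last $n-1$ entries of this row into their length followed by zeros. The lower-right $(m-1)\times(n-1)$ block is still standard Gaussian. Repeat on that block until the rows or columns run out.

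The result is an upper bidiagonal $m\times n$ matrix $B$ with

$$B_{11}=\|\lambda u+Ge_1\|,\qquad B_{ii}\sim\chi_{m-i+1}\ \ (i\ge2),\qquad B_{i,i+1}\sim\chi_{n-i}.$$

Every right multiplication fixes $e_1$, so it suffices to prove (5) for $B$.

Let $\bar B$ be the matrix of root mean squares of these entries:

$$\bar B_{11}=\sqrt{m+\lambda^2},\qquad\bar B_{ii}=\sqrt{m-i+1}\ \ (i\ge2),\qquad\bar B_{i,i+1}=\sqrt{n-i}.$$

Apply (2) with $s=n^{1/6}$ to each of the at most $2n$ entries. With the stated probability, every entry of $B-\bar B$ is at most $2n^{1/6}$ in absolute value. There are two diagonals, so

$$\|B-\bar B\|\le4n^{1/6}.\tag{12}$$

The rest of the proof is deterministic.

**The triangle inequality.** Split $\bar B$ into its diagonal and its superdiagonal. For a unit vector $x$, this gives

$$\|\bar Bx\|\le\sqrt{m+\lambda^2x_1^2}+\sqrt{n(1-x_1^2)}=F(x_1^2).$$

Together with (12), this is the first half of (5).

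**The equality case.** For the second half, we show that $\|\bar B\|\ge F(\theta)-5n^{1/6}$. Put $L=\lceil n^{1/3}\rceil\le n$, and suppose first that $m\ge L$. On $\mathbb R^L$, define

$$D=\mathrm{diag}\big(\sqrt{m+\lambda^2},\sqrt m,\ldots,\sqrt m\big),\qquad Rx=\sqrt n\,(x_2,\ldots,x_L,0).$$

The upper-left $L\times L$ block of $\bar B$ differs from $D+R$ by at most $\sqrt L$ in each entry of the two diagonals. Hence $\|\bar B\|\ge\|D+R\|-2\sqrt L$.

We choose $x$ to make $Dx$ and $Rx$ nearly parallel. For $r\in[0,1]$, let $p$ be the normalization of $(1,r,\ldots,r^{L-1})$, and let $x=D^{-1}p/\|D^{-1}p\|$. The value $x_1^2$ is continuous in $r$, equals $1$ at $r=0$, and is at most $1/L$ at $r=1$. Choose $r$ so that

$$x_1^2=t:=\max(\theta,1/L).$$

Then $F(t)\ge F(\theta)-\sqrt n/L$, because the first term of $F$ is nondecreasing and $\sqrt{1-1/L}\ge1-1/L$.

Now $Dx$ is a positive multiple of $p$, and $Rx$ is a nonnegative multiple of $p'=(p_1,\ldots,p_{L-1},0)$. Since $p_L^2\le1/L$, we have $\|p'\|\ge1-1/L$. Therefore

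$$\|D+R\|\ge\langle p,Dx+Rx\rangle=\|Dx\|+\|p'\|\,\|Rx\|\ge F(t)-\frac{\sqrt n}{L}.$$

Combining these bounds and using $n^{1/3}\le L\le2n^{1/3}$,

$$\|\bar B\|\ge F(\theta)-\frac{2\sqrt n}{L}-2\sqrt L\ge F(\theta)-5n^{1/6}.$$

If instead $m<L$, then $\sqrt m\le n^{1/6}$. For $x=(\sqrt\theta,\sqrt{1-\theta},0,\ldots,0)$, the first coordinate of $\bar Bx$ is already at least $F(\theta)-\sqrt m-1$. This completes the proof of (5).

**Concavity.** On $[0,1)$, the derivative $F'(t)$ has the sign of $\lambda^4(1-t)-n(m+\lambda^2t)$, so $\theta$ maximizes $F$. Also $F''\le-\sqrt n/4$. It follows that

$$F(t)\le F(\theta)-\frac{\sqrt n}{8}(t-\theta)^2,\qquad0\le t\le1.$$

If $\|Yx\|\ge\|Y\|-\eta$, then (5) gives $F(\theta)-F(\langle v,x\rangle^2)\le13n^{1/6}+\eta$, and (6) follows. $\square$

*Proof of Theorem 2.1.* Apply Lemma 1.1 to (7) with $\eta=0$; here $\theta=\theta_S$. Since $N(S)\ge n_1$, the failure probability is $O(n_1^{-2})$, and the Borel–Cantelli lemma gives (8).

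Both factors of $\theta_S$ lie in $[0,1]$. Their product has positive lower limit exactly when each factor does, which is (9). Moreover,

$$\lambda/N_1^{1/4}=\gamma_S^{1/4}\cdot\lambda/\sqrt{N(S)}.$$

So the first condition in (9) implies the second when $\gamma_S$ is bounded, and the second implies the first when $\gamma_S\to\infty$. Substituting this identity into $\theta_S$ and taking limits gives (i)–(iii). $\square$

*Proof of Theorem 3.1.* Let $q=v^{\otimes(k-2)}$ and $z_i=\mathrm{tr}(Z_i)$. Then $X_i=\lambda q_ivv^\top+Z_i$, and the vector of slice traces is $y=\lambda q+z$.

The traceless parts $Z_i^\circ=Z_i-z_iI/n$ are independent of $z$, since orthogonal components of a standard Gaussian vector are independent. Let $\xi\sim\mathcal N(0,1)$ be independent of $Z$. Conditionally on $z$, the matrix

$$G=\sum_i\frac{y_i}{\|y\|}Z_i^\circ+\frac{\xi}{\sqrt n}I$$

has independent standard Gaussian entries. Set $\alpha=\lambda\langle y,q\rangle/\|y\|$ and $Y=\alpha vv^\top+G$. Expanding (10),

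$$\frac{\mathrm{Tr}_k(X)}{\|y\|}=Y+\beta I,\qquad\frac{\mathrm{Tr}_k^\circ(X)}{\|y\|}=Y+\beta^\circ I,\tag{13}$$

where

$$\beta=\frac{\langle y,z\rangle}{n\|y\|}-\frac{\xi}{\sqrt n},\qquad\beta^\circ=-\frac\alpha n-\frac{\xi}{\sqrt n}.$$

The vector $z/\sqrt n$ is standard Gaussian in dimension $n^{k-2}$. By (2) and Borel–Cantelli, almost surely,

$$\|z\|^2=(1+o(1))n^{k-1},\quad\|y\|^2=(1+o(1))(\lambda^2+n^{k-1}),\quad\langle z,q\rangle=O(n^{2/3}),\quad\xi=O(n^{1/6}).\tag{14}$$

With $\tau_n=\lambda/n^{k/4}$, it follows that

$$\frac{\alpha}{\sqrt n}=(1+o(1))\frac{\tau_n(\tau_n+o(1))}{\sqrt{1+\tau_n^2n^{1-k/2}}}.\tag{15}$$

Apply Lemma 1.1 to $Y$ conditionally on $z$, with $m=n$, signal strength $|\alpha|$ and $u=\pm v$. Its failure probability does not depend on $\alpha$, so its conclusions hold almost surely for all large $n$. Here $\theta=(1-n/\alpha^2)_+$. Along any subsequence with $\tau_n\to\tau\in[0,\infty]$, the right side of (15) tends to $\tau^2$. Hence $\theta-(1-\tau_n^{-4})_+\to0$, and it remains to show that $\langle v,\hat v\rangle^2-\theta\to0$.

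A first right singular vector $x$ of $Y+bI$ satisfies $\|Yx\|\ge\|Y\|-2|b|$. So (6) gives the claim whenever the shift is $o(\sqrt n)$. For $k=3$, we have $|\beta|\le\|z\|/n+o(1)=O(1)$, which settles the uncentered case. For any $k\ge3$, we have $\beta^\circ=O(1)$ along those $n$ with $|\alpha|\le n$.

Along those $n$ with $|\alpha|>n$, use (5) with zero signal to get $\|G\|\le(2+o(1))\sqrt n$. Thus $\|G+\beta^\circ I\|=o(|\alpha|)$. The triangle inequality gives

$$|\alpha|\,|\langle v,\hat v\rangle|\ge|\alpha|-2\|G+\beta^\circ I\|,$$

so the overlap tends to one, as does $\theta$. $\square$

*Proof of Proposition 3.2.* All limits below are almost sure. Conjugate the first identity in (13) by an orthogonal matrix sending $v$ to $e_1$, which preserves the law of $G$, and divide by $\sqrt n$. We obtain

$$M=a\,e_1e_1^\top+bI+\frac{G}{\sqrt n},\qquad\frac{G}{\sqrt n}=\begin{pmatrix}g&h^\top\\ f&W\end{pmatrix}.$$

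By (15), $a\to16$. Since $\lambda=o(\|z\|)$, (14) gives $b=(1+o(1))n^{(k-4)/2}$. Also $g\to0$. The vectors $h$, $f$ and $W^\top f/\|f\|$ are independent with law $\mathcal N(0,I_{n-1}/n)$. By (2) and polarization, the Gram matrix of $h,f,W^\top f$ therefore tends to $I_3$.

Write

$$M^\top M=\begin{pmatrix}\kappa&\ell^\top\\ \ell&K\end{pmatrix},\qquad\kappa\ge(a+b+g)^2,\qquad\ell=(a+b+g)h+bf+W^\top f.$$

The block $K$ is the Gram matrix of the last $n-1$ columns of $bI+G/\sqrt n$, so $\|K\|\le(b+2+o(1))^2$. The leading eigenvector $(x_1,x')$ has eigenvalue $\mu\ge\kappa$ and satisfies $(\mu I-K)x'=x_1\ell$. Hence, for large $n$,

$$\frac{\|x'\|}{|x_1|}\le\frac{\|\ell\|}{\kappa-\|K\|}\le(1+o(1))\frac{\sqrt{(16+b)^2+b^2+1}}{14\,(2b+18)}.$$

The right side tends to $\sqrt{291}/280$ when $k=4$, and to $\sqrt2/28$ when $k\ge5$. Both limits are less than $1/16$, so $\liminf x_1^2\ge256/257$. $\square$
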